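# Accuracy Limits of Finite-Memory Subsampling Algorithms for Large Geostatistical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling-based stochastic approximation (RSA) method of Liang et al. (2013) fits a Gaussian random field by reading one small random subsample per iteration and retaining little more than the current estimate. We ask how accurate *any* algorithm with this pattern of data access can be. The target is the microergodic parameter of a Matérn field with known smoothness $\nu$ and unknown mean, range and positive nugget, observed at independent uniform sites in $[0,1]^d$, $d\le3$. Put $a=d/(2\nu+d)$. Suppose an algorithm reads $T$ disjoint subsamples of size $m$ once each and keeps $b\ge C\log(mT)$ bits between them. Up to a factor $\log(mT)$ in $b$, its best possible mean squared error has order $n_*^{-a}$, where
$$n_*=\min\big[mT,\ \max\{m\sqrt T,\ (mTb)^{1/(1+a)}\}\big].$$
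When $T$ and $b/\log(mT)$ diverge and the term $m\sqrt T$ dominates, we find the exact local minimax constant. It is approached by a recursion that inverts no matrix. The lower bounds carry over to the independent resampling used by RSA when the dataset has $n\gg mTb$ observations. For $p$ sweeps through a fixed partition and $\nu\ge d/4$, the rate holds with $pb$ in place of $b$, up to logarithms.

KEY WORDS: Infill asymptotics; Memory constraint; Microergodic parameter; Minimax risk; Stochastic approximation.

## 1. INTRODUCTION

Let $A=[0,1]^d$ with $d\le 3$, and suppose that
$$Y_i=\beta+X(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}N(0,\tau^2).\tag{1}$$
The sites $s_i$ are independent and uniform on $A$, and the sites, errors and field are mutually independent. The field $X$ is centered, stationary and Gaussian, with Matérn covariance
$$K(u)=(2\pi)^{-d}\int e^{i\omega\cdot u}f(\omega)\,d\omega,\qquad f(\omega)=\kappa(\alpha^2+|\omega|^2)^{-\gamma/2},\qquad\gamma=2\nu+d .$$
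The smoothness $\nu>0$ is known, and $a=d/\gamma\in(0,1)$. The parameter $\theta=(\beta,\alpha,\kappa,\tau^2)$ lies in a compact box $\Theta\subset\mathbb R\times(0,\infty)^3$ with nonempty interior. Of the two parameters of $K$, only $\kappa$ can be estimated consistently (Zhang 2004).

To avoid large matrices, Liang et al. (2013) proposed RSA. Each iteration draws $m$ observations at random, moves the estimate along their likelihood score, and discards them. Time and memory then hardly depend on the size of the dataset. However, information about $\kappa$ lies in the dependence between nearby observations, and most nearby pairs never occur in the same subsample. How much of this information can be recovered if the score is replaced by the best possible update?

Earlier work falls into three groups. The first places no limit on computation. With $n$ observations, the squared error for $\kappa$ then has order $n^{-a}$; see Chen et al. (2000), Tang et al. (2021) and Loh and Sun (2023) for estimators, and Castruccio (2026) for efficiency theory and further references. The second group analyzes a particular subsampling algorithm. Besides Liang et al. (2013), the closest work is Chen et al. (2022). They bound the error of minibatch gradient descent for the nugget and, under exponential eigenvalue decay, for the signal variance. They give no lower bound over algorithms.

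The third group studies inference with limited memory; see the survey of Berg et al. (2023). It includes sparse regression (Steinhardt and Duchi 2015), correlation detection (Dagan and Shamir 2018), uniformity testing (Diakonikolas et al. 2019), nonparametric regression (Quan and Lin 2022) and mean estimation (Wu et al. 2026). These results concern independent samples, whereas all our subsamples share one realization of $X$. We know of no earlier memory lower bound for a spatial covariance parameter.

This article determines the best accuracy as a function of subsample size, number of iterations and memory, up to a logarithmic factor in the memory. In an explicit range of these quantities it also determines the constant. In that range, $T$ subsamples of size $m$ are worth a multiple of $m\sqrt T$ observations, whatever the update rule. Our main borrowed tool is a two-party inequality of Hadar et al. (2019). We use none of the asymptotic results of Liang et al. (2013).

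Section 2 defines the class of algorithms and two of its members. Section 3 gives the rate and the constant. Section 4 treats reuse of observations, Section 5 works out the exponential model, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. FINITE-MEMORY SUBSAMPLING ALGORITHMS

A *$b$-bit algorithm* receives subsamples $Z_1,Z_2,\ldots$, each a list of $m$ pairs $(s_i,Y_i)$. It updates a state by
$$W_t=\Phi_t(W_{t-1},Z_t)\in\{1,\ldots,2^b\},\tag{2}$$
where $W_0$ is fixed, and it reports a function $\hat\kappa$ of the final state. The maps are arbitrary measurable functions and may share a random seed independent of the data. Computation within an iteration is thus unrestricted. RSA in finite precision has this form, as do its variants with momentum, adaptive gains or iterate averaging.

Until Section 4.2, $N=mT\ge2$ observations are split by their labels into $T$ disjoint subsamples. These are presented $p$ times in the same order. Write
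$$\mathcal R_p(\Theta)=\inf\,\sup_{\theta\in\Theta}E_\theta(\hat\kappa-\kappa)^2,$$
with the infimum over all $b$-bit algorithms. The basic case is $p=1$. Constants $c,C>0$ depend only on $d,\nu,\Theta$ and fixed auxiliary functions. Logarithms are natural.

Our estimators are kernel $U$-statistics of the kind used for quadratic functionals (Bickel and Ritov 1988). Fix a real, nonzero $\varphi_0\in C_c^\infty(\mathbb R^d)$ and an integer $q\ge(\gamma+2)/4$. For $0<h\le1$, put
$$\varphi=(-\nabla^2)^q\varphi_0,\qquad\varphi_x(s)=h^{-d/2}\varphi\Big(\frac{s-x}h\Big),\qquad c_\varphi=(2\pi)^{-d}\int|\hat\varphi|^2|\omega|^{-\gamma}d\omega .$$
Let $\mu$ be a probability measure on centers $x$ for which $\varphi_x$ is supported in $A$. Let $\hat Y$ be a pilot function that is constant on each such support. For a sample $Z$ of size $L\ge2$, define
$$U_\mu(Z)=\frac{1}{c_\varphi h^\gamma L(L-1)}\sum_{i\ne j}\{Y_i-\hat Y(s_i)\}\{Y_j-\hat Y(s_j)\}\int\varphi_x(s_i)\varphi_x(s_j)\,\mu(dx).$$
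In the *grid version*, $\hat Y=0$, $\varphi_0$ is supported in $(-\frac12,\frac12)^d$, and $A$ is divided into $k=h^{-d}$ cubic cells whose centers carry the uniform measure $\mu$.

**Algorithm 1** (Averaging over subsamples, $m\ge2$). Start from $\hat\kappa_0=0$ and set
$$\hat\kappa_t=\hat\kappa_{t-1}+t^{-1}\{U_\mu(Z_t)-\hat\kappa_{t-1}\}.$$

**Algorithm 2** ($r$ rotating accumulators, grid version).

(i) Divide the cells into $R=\lceil k/(pr)\rceil$ nonempty groups of at most $pr$ cells. Divide the observations into $R$ consecutive epochs of length $L=\lfloor N/R\rfloor$, ignoring any remainder.

(ii) At the start of epoch $j$ in each sweep, reset the accumulators and assign them to $r$ untreated cells of group $j$, or to all that remain.

(iii) When $(s,Y)$ falls in an assigned cell with center $x$ and accumulator $S_x$, add $2\varphi_x(s)YS_x$ to a running total. Then add $\varphi_x(s)Y$ to $S_x$.

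(iv) Report the total divided by $c_\varphi h^\gamma kL(L-1)$.

Both outputs are projected onto the range of $\kappa$.

## 3. INFILL ASYMPTOTICS OF THE MINIMAX RISK

### 3.1 The Optimal Rate

Fix an even $w\in C_c^\infty(\mathbb R^d)$ with $0\le w\le1$ and $w=1$ near the origin. For $n_0\in[m,N]$, put $h=n_0^{-1/\gamma}$. Let $B$ be the covariance function with spectral density $\{1-w(h\omega)\}f(\omega)$, and let $v=B(0)$.

Since $v$ is proportional to $\kappa$, holding $\beta$, $\alpha$ and $\tau^2+v$ fixed defines a line indexed by $\kappa$. Let $\mathcal I$ be the Fisher information about $\kappa$, along this line, in the final state of a deterministic $b$-bit algorithm.

**Lemma 1.** At every $\theta\in\Theta$,
$$\kappa\,\mathcal I^{1/2}\le\big[n_0^a\{Q+e(n_0)\}\big]^{1/2}+C\Delta^{1/2}.$$
Here $e$ is a bounded function that tends to zero at infinity and depends only on $d,\nu,\Theta,w$, and
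$$Q=\frac1{2(2\pi)^d}\int\Big\{w^2+\frac{m^2T}{n_0^2}\,\frac{\kappa^2}{\tau^4}\,(1-w)^2|\omega|^{-2\gamma}\Big\}d\omega .$$
One may take $\Delta=0$ if $T=1$, and $\Delta=Nb/n_0$ if $p=1$. In general one may take
$$\Delta=Npb/n_0+N(pb)^{1/2}n_0^{3a/2-2}\log N .$$

The two terms of $Q$ account for the low frequencies of the field and for the pairs that meet within a subsample. The term $\Delta$ bounds what memory can add.

**Lemma 2.** Suppose each stored number occupies $C\log N$ bits. Uniformly on $\Theta$, the following hold.

(i) Let $n_1=m\sqrt T$ and $1/h=\lfloor n_1^{1/\gamma}\rfloor$. The grid version of Algorithm 1 has mean squared error at most $Cn_1^{-a}$.

(ii) Let $n_2=\min\{N,(Npr)^{1/(1+a)}\}\ge4$ and $1/h=\lfloor n_2^{1/\gamma}\rfloor$. Algorithm 2 has mean squared error at most $Cn_2^{-a}$.

Define the effective sample size
$$n_*(b)=\min\big[N,\ \max\{m\sqrt T,\ (Nb)^{1/(1+a)}\}\big].$$

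**Theorem 1.** For all $m,T,b\ge1$ with $N\ge2$,
$$\mathcal R_1(\Theta)\ge c\,n_*(b)^{-a}.$$
If $b\ge C\log N$, then also
$$\mathcal R_1(\Theta)\le C\,n_*(b/\log N)^{-a}.$$

*Remark 1.* There are three regimes. If $b\lesssim m^aT^{-(1-a)/2}$, a single running average is rate optimal. Above this threshold the rate is $(Nb)^{-a/(1+a)}$, up to the logarithm, and it is attained by storing local sums of the data. From $b\approx N^a$ on, the unconstrained rate $N^{-a}$ is available.

### 3.2 The Optimal Constant

Let $V_d$ be the volume of the unit ball, and put
$$J(\theta)=\frac1{2(2\pi)^d}\int\frac{d\omega}{\kappa^2+\tau^4|\omega|^{2\gamma}}=\frac{V_d}{2(2\pi)^d}\,\frac{\pi a/2}{\sin(\pi a/2)}\,\kappa^{a-2}\tau^{-2a}.$$

**Theorem 2.** Let $\Theta_\epsilon$ be the cube of half-side $\epsilon$ about an interior point $\theta_0$ of $\Theta$. Suppose that
$$T\to\infty,\qquad b/\log N\to\infty,\qquad b=o\big(m^aT^{-(1-a)/2}\big).\tag{3}$$
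Then
$$\lim_{\epsilon\downarrow0}\liminf\,(m\sqrt T)^a\mathcal R_1(\Theta_\epsilon)=\lim_{\epsilon\downarrow0}\limsup\,(m\sqrt T)^a\mathcal R_1(\Theta_\epsilon)=\frac1{J(\theta_0)}.$$
Versions of Algorithm 1 that store a bounded number of values come arbitrarily close to this constant.

*Remark 2.* The limit does not involve $b$. Throughout the range (3), additional memory is worthless to first order.

*Remark 3.* For large $n$, the Whittle approximation to the information in $n$ observations is
$$\frac1{2(2\pi)^d}\int(\kappa+\tau^2|\omega|^\gamma/n)^{-2}d\omega=n^aJ(\theta)\,\frac{1-a}{\cos(\pi a/2)}.$$
On this scale, the optimal algorithm is worth $\{\cos(\pi a/2)/(1-a)\}^{1/a}\,m\sqrt T$ observations.

## 4. REUSE OF OBSERVATIONS

### 4.1 Repeated Sweeps

**Theorem 3.** Let $p\ge1$.

(i) If $b\ge C\log N$, then $\mathcal R_p(\Theta)\le C\,n_*(pb/\log N)^{-a}$.

(ii) If $\nu\ge d/4$, then $\mathcal R_p(\Theta)\ge c\,n_*(pb\log N)^{-a}$.

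(iii) For every $\nu>0$, if $T\to\infty$ and $pb=o(N^a)$, then $N^a\mathcal R_p(\Theta)\to\infty$.

Thus, for subsamples of size $o(N)$ and any smoothness, the full-data rate requires the product of sweeps and memory to be of order $N^a$. A further logarithmic factor suffices, provided $b\ge C\log N$.

### 4.2 Independent Resampling

Now let the dataset have $n\ge m$ observations. As in RSA, let $Z_1,\ldots,Z_T$ be drawn independently, each at random without replacement. We still write $N=mT$.

**Theorem 4.**

(i) For every $b$-bit algorithm and every $\theta$, the laws of $\hat\kappa$ under resampling and under one sweep through disjoint subsamples differ by at most $(Nb/n)^{1/2}$ in total variation.

(ii) If $Nb/n\to0$, the lower bounds of Theorems 1 and 2 hold under resampling, the former eventually and with a smaller $c$. The upper bounds hold with the normalized squared error truncated at any fixed level.

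(iii) For all $n\ge m\ge2$, Algorithm 1 with $C\log N$ bits and a suitable $h$ has mean squared error at most $C\min(n,m\sqrt T)^{-a}$.

*Remark 4.* By (iii), resampling reaches the full-data rate after $(n/m)^2$ iterations with $O(\log n)$ bits. It then reads as much as $n/m$ sweeps would. By Theorem 3(iii), a fixed partition with the same memory and $m=o(n)$ needs at least order $n^a/\log n$ sweeps. So redrawing the subsamples is provably better when $n^{1-a}\log n\ll m\ll n$.

## 5. THE EXPONENTIAL MODEL IN THE PLANE

The examples of Liang et al. (2013) have $d=2$ and $K(u)=\sigma^2e^{-|u|/\phi}$. Here $a=2/3$ and $\kappa=2\pi\sigma^2/\phi$, so $\kappa$ is equivalent to the ratio $\phi/\sigma^2$ that they report.

The last condition in (3) becomes $Tb^6=o(m^4)$. Under (3), the local minimax risk on the unit square is asymptotically
$$12\sqrt3\,(\kappa\tau)^{4/3}\,m^{-2/3}\,T^{-1/3}.$$
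Halving the standard error therefore takes 64 times as many iterations, or subsamples 8 times as large. In the sense of Remark 3, the $mT$ observations read are worth about $1.84\,m\sqrt T$. For $T\gg m^4$ and logarithmic memory, the optimal risk is $(mT)^{-2/5}$ up to logarithms.

## 6. DISCUSSION

Reading random subsamples with little memory has a statistical price that no update rule can remove. Three limitations of our results should be kept in mind.

First, under independent resampling the lower bounds are proved only for $n\gg Nb$. This covers infill limits taken at a fixed computing budget. It does not cover runs that resample a moderate dataset many times over, as in the simulations of Liang et al. (2013). Theorem 3 allows heavy reuse, but only with a fixed partition.

Second, logarithmic gaps in the memory remain outside the range (3).

Third, the subsamples are chosen without regard to location. Algorithms that request spatial neighbors lie outside the class.

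## APPENDIX

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm. For nondegenerate $V\sim N(0,\Omega)$ and symmetric $D$, put
$$\mathcal S(V;D)=\tfrac12\{V^\top\Omega^{-1}D\Omega^{-1}V-\operatorname{tr}(\Omega^{-1}D)\}.$$
Let $V'$ be Gaussian and independent of $V$, and let $F$ be bounded. When the covariance of $V+V'$ moves in direction $D$, the derivative of $EF(V+V')$ is
$$E\{F(V+V')\,\mathcal S(V;D)\}.\tag{A.1}$$
A perturbation may thus be charged to any nondegenerate independent summand.

Two auxiliary lemmas are needed. In a *protocol*, two parties exchange messages on a fixed schedule. Each message is a function of the sender's input and the earlier messages.

**Lemma 3.** Let the inputs $\xi,\eta$ be independent standard normal vectors, and let $\Pi$ be the transcript of a protocol of $\ell$ bits. For every matrix $\Psi$ and every square-integrable $H=H(\xi,\Pi)$,
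$$|E(H\,\xi^\top\Psi\eta)|\le(2\ell)^{1/2}\|\Psi\|\,\|H\|_2 .$$
In particular, an $\ell$-bit function $W$ of $\eta$ satisfies $E|E(\eta\mid W)|^2\le2\ell$.

*Proof.* Pad the vectors to equal length. Let $P^\varrho$ be the law under which the coordinate pairs are independent with correlation $\varrho$. Hadar et al. (2019, inequality (10), from their Theorems 4 and 5) prove that
$$\mathrm{KL}(P^\varrho_{\xi,\Pi}\,\|\,P^0_{\xi,\Pi})\le\varrho^2I(\Pi;\xi,\eta),$$
where $I$ is mutual information. The right side is at most $\varrho^2\ell$.

For bounded $H$, the variational formula for KL gives $\varrho E_\varrho H\le\varrho^2\ell+\log E_0e^{\varrho H}$. Comparing the terms of order $\varrho^2$ yields $E_0(H\xi^\top\eta)\le\ell+\|H\|_2^2/2$. Rescaling $H$ proves the claim for $\Psi=I$, and truncation removes the boundedness assumption.

Rotating $\eta$ covers orthogonal $\Psi$, and every contraction is a convex combination of orthogonal matrices. For the last assertion, take $H=\xi^\top E(\eta\mid W)$. ∎

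The next lemma rests on the rectangle property of protocols (Kushilevitz and Nisan 1997). Divide the subsamples into consecutive runs $I$. Let $\Pi_I$ list the $2p$ states with which a deterministic algorithm enters and leaves run $I$.

**Lemma 4.** Let $\mathcal G$ be a $\sigma$-field containing $\sigma(X)$, given which the sites and errors of different runs are independent. Let $G_I\in L^2$ depend only on $\mathcal G$ and run $I$, with $E(G_I\mid\mathcal G)=0$. Every function $F$ of the final state satisfies
$$\Big|E\Big(F\sum_IG_I\Big)\Big|\le\|F\|_2\Big\{\sum_I\|E(G_I\mid\mathcal G,\Pi_I)\|_2^2\Big\}^{1/2}.$$

*Proof.* Put $\Pi=(\Pi_I)_I$. Given $\mathcal G$, prescribing $\Pi$ imposes one condition on each run: it must map its prescribed entering states to its prescribed leaving states. Hence the runs remain independent given $(\mathcal G,\Pi)$, and $E(G_I\mid\mathcal G,\Pi)=E(G_I\mid\mathcal G,\Pi_I)$.

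For $I\neq I'$, the inner product of these conditional expectations is therefore $E(G_IG_{I'})=0$. Since $F$ is a function of $\Pi$, Cauchy–Schwarz completes the proof. ∎

### Proof of Lemma 1

*Step 1: Size of the high-frequency covariance.* We have $B(u)=h^{\gamma-d}B_h(u/h)$, where $B_h$ has Fourier transform $\kappa(1-w)(h^2\alpha^2+|\omega|^2)^{-\gamma/2}$. These transforms are bounded in $L^1$ and in the Sobolev space $H^d$. Thus $B_h$ is bounded in $L^\infty$ and $L^1$, and
$$v\le Cn_0^{a-1},\qquad\lambda:=\int|B|\le C/n_0.\tag{A.2}$$

For a set $I$ of $\ell$ labels, let $B_I=(B(s_i-s_j))_{i,j\in I}$. Given $s_i$, the off-diagonal entries in row $i$ are independent. Their absolute values lie in $[0,v]$ and have mean at most $\lambda$. Since $e^u\le1+2u$ on $[0,1]$, a Chernoff bound for the absolute row sums gives
$$P\{\|B_I\|>2\ell\lambda+v(1+\log\ell+t)\}\le e^{-t}.$$
Consequently,
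$$(E\|B_I\|^3)^{1/3}\le2\ell\lambda+v(3+\log\ell),\tag{A.3}$$
which is bounded for $\ell\le n_0$.

*Step 2: Splitting the derivative.* Group the subsamples into consecutive *blocks* of $\lfloor n_0/m\rfloor$ subsamples, the last possibly shorter. There are at most $3N/n_0$ blocks, each with at most $n_0$ observations.

Let $\mathbf K$ and $\mathbf B$ be the $N\times N$ matrices of $K$ and $B$ at the sites. Let $\mathbf B_{\rm sub}$ and $\mathbf B_{\rm blk}$ retain the entries of $\mathbf B$ within a subsample and within a block, respectively.

Fix a function $F$ of the final state. Let $\Lambda(D)$ be the derivative of $EF$ when the covariance of the data, given the sites, moves in direction $D$. It is linear in $D$, and along our line
$$\kappa\frac{d\,EF}{d\kappa}=\Lambda(\mathbf K-\mathbf B)+\Lambda(\mathbf B_{\rm sub}-v\mathbf I)+\Lambda(\mathbf B-\mathbf B_{\rm blk})+\Lambda(\mathbf B_{\rm blk}-\mathbf B_{\rm sub}).\tag{A.4}$$
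Differentiation under the integral is valid because the covariance is at least $\tau^2\mathbf I$. It suffices to bound (A.4) by $\|F\|_2$ times the asserted quantity, since we may take $F$ to be the score of the final state. The last two terms vanish if $T=1$.

*Step 3: The first two terms.* By (A.1), their sum is $E\{F(G_1+G_2)\}$, where
$$G_1=\mathcal S\big((X(s_i))_i;\mathbf K-\mathbf B\big),\qquad G_2=\tau^{-4}\sum_{i<j\text{ in one subsample}}B(s_i-s_j)\varepsilon_i\varepsilon_j .$$
These variables are orthogonal. By Parseval's identity,
$$EG_2^2\le\frac{m^2T}{2\tau^4}\int B^2\le\frac{m^2T\kappa^2n_0^{a-2}}{2\tau^4(2\pi)^d}\int(1-w)^2|\omega|^{-2\gamma}.$$

For $G_1$ we use a cutoff argument in the manner of Skorokhod and Yadrenko (1973). Let $e_1,\ldots,e_N$ be an orthonormal basis of the span of the functions $e^{i\omega\cdot s_j}$ in $L^2((2\pi)^{-d}f\,d\omega)$. Bessel's inequality gives
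$$E(G_1^2\mid\text{sites})=\frac12\sum_{j,l}|\langle w(h\,\cdot)e_j,e_l\rangle|^2\le\frac1{2(2\pi)^d}\int w(h\omega)^2f\sum_j|e_j|^2\,d\omega .$$

Take $\chi\in C_c^\infty$ with $\chi=1$ on $A$. Every $g$ in the span satisfies $g(\omega)=(2\pi)^{-d}\int\hat\chi(u)g(\omega+u)\,du$. Also, $\sum_j|e_j(\omega)|^2$ is the supremum of $|g(\omega)|^2$ over unit vectors $g$. Cauchy–Schwarz yields
$$f(\omega)\sum_j|e_j(\omega)|^2\le(2\pi)^{-d}\int|\hat\chi(u)|^2\frac{f(\omega)}{f(\omega+u)}\,du .$$
The ratio is at most $C(1+|u|)^\gamma$ and tends to one as $|\omega|\to\infty$. So the right side is bounded and tends to $\int\chi^2$, uniformly on $\Theta$. We may choose $\int\chi^2$ arbitrarily close to one. Therefore
$$E(G_1+G_2)^2\le n_0^a\{Q+e(n_0)\}.$$

In the remaining steps we rescale so that $\tau=1$, which affects only $C$.

*Step 4: Pairs in different blocks.* Write $X=X^{\rm lo}+X^{\rm hi}$ with independent summands, where $X^{\rm hi}$ has covariance $B$. Put $z_i=X^{\rm hi}(s_i)$ and $\mathcal G=\sigma(X^{\rm lo},X^{\rm hi})$.

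Multiplying $z$ by $\sqrt{1+t}$ perturbs the covariance by $t\mathbf B$. Given $z$, this is a shift of the mean, so $\Lambda(\mathbf B)=\frac12E(Fz^\top\varepsilon)$. Charging $\mathbf B_{\rm blk}$ to the errors gives
$$\Lambda(\mathbf B-\mathbf B_{\rm blk})=\tfrac12E\Big(F\sum_{\text{blocks }I}G_I\Big),\qquad G_I=z_I^\top\varepsilon_I-\varepsilon_I^\top B_I\varepsilon_I+\operatorname{tr}B_I .$$
Lemma 4 applies to this sum.

Fix a block $I$ and a bounded function $H$ of $(\mathcal G,\Pi_I)$. Condition on all sites, the errors outside $I$, the field $X^{\rm lo}$, and the residual field $X^{\rm hi}-E(X^{\rm hi}\mid z_I,\text{sites})$. Denote the conditional expectation by $E'$. The matrix $B_I$ is almost surely nonsingular. Put
$$\Psi=B_I^{1/2},\qquad\xi=\Psi^{-1}z_I,\qquad y=\Psi\xi+\varepsilon_I .$$
Under $E'$, the vectors $\xi$ and $\varepsilon_I$ are independent standard normal.

A party holding $\xi$ knows $X^{\rm hi}$, and hence all observations outside $I$. A party holding $y$ knows the observations in $I$. Thus $\Pi_I$ is the transcript of a $2pb$-bit protocol between them, and $H$ is a function of $(\xi,\Pi_I)$.

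The precision matrix of $(\xi,y)$ is
$$\Omega^{-1}=\begin{pmatrix}I+\Psi^2&-\Psi\\-\Psi&I\end{pmatrix}.$$
Substitution shows that
$$G_I=\mathcal S\big((\xi,y);D\big),\qquad D=\begin{pmatrix}0&\Psi\\\Psi&0\end{pmatrix}.$$

We now use common randomness to shift the correlation to zero, a device also taken from Hadar et al. (2019). Put $\zeta=2+\|B_I\|$, so that $\|\Omega^{-1}\|\le\zeta$. We can write
$$(\xi,y)=\Gamma+\zeta^{-1/2}(\xi',\eta'),$$
with $\Gamma,\xi',\eta'$ independent and Gaussian, and $\xi',\eta'$ standard. By (A.1), $E'(HG_I)=\zeta E'(H\xi'^\top\Psi\eta')$. Given $\Gamma$, the parties hold $\xi'$ and $\eta'$, so Lemma 3 gives
$$|E'(HG_I)|\le\zeta\,(4pb\|B_I\|)^{1/2}(E'H^2)^{1/2}.$$

Average this bound and use Cauchy–Schwarz and (A.3). The result is $\|E(G_I\mid\mathcal G,\Pi_I)\|_2^2\le Cpb$. Lemma 4 now yields
$$|\Lambda(\mathbf B-\mathbf B_{\rm blk})|\le C(Npb/n_0)^{1/2}\|F\|_2 .$$

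*Step 5: Pairs within a block, when $p=1$.* By (A.1), the last term of (A.4) is $E(F\sum_IM_I)$. Here $M_I$ sums $B(s_i-s_j)\varepsilon_i\varepsilon_j$ over pairs $i<j$ in different subsamples of block $I$.

We apply Lemma 4 with the same $\mathcal G$. Fix $I$, and condition throughout on $\mathcal G$ and the entering state. Because $p=1$, this does not change the law of the sites and errors in $I$.

Number the subsamples within the block. Let $M^{(t)}$ be the part of $M_I$ involving only the first $t$ of them, and put $d_t=\|E(M^{(t)}\mid W_t)\|_2^2$. With $i$ ranging over the first $t-1$ subsamples, define
$$g_t(u)=E\Big\{\sum_i\varepsilon_iB(u-s_i)\,\Big|\,W_{t-1}\Big\}.$$
The new subsample is independent of the earlier ones, so
$$E(M^{(t)}\mid W_{t-1},Z_t)=E(M^{(t-1)}\mid W_{t-1})+\sum_{j\in Z_t}\varepsilon_jg_t(s_j).$$
The summands are orthogonal, and $W_t$ is a function of $(W_{t-1},Z_t)$. Hence
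$$d_t\le d_{t-1}+mE\int_Ag_t^2 .$$

Let $\bar\varepsilon_i=E(\varepsilon_i\mid W_{t-1},\text{sites of }I)$. Lemma 3 gives $E(|\bar\varepsilon|^2\mid\text{sites of }I)\le2b$. By Jensen's inequality, Parseval's identity and $0\le\hat B\le\lambda$,
$$E\int_Ag_t^2\le E\int_{\mathbb R^d}\Big\{\sum_i\bar\varepsilon_iB(u-s_i)\Big\}^2du\le\lambda E(\|B_I\|\,|\bar\varepsilon|^2)\le C\lambda b .$$
Summing over $t$ gives $\|E(M_I\mid\mathcal G,\Pi_I)\|_2^2\le Cn_0\lambda b\le Cb$. The last term of (A.4) is therefore at most $C(Nb/n_0)^{1/2}\|F\|_2$ in absolute value.

*Step 6: Pairs within a block, for general $p$.* For each $\ell=2^jm<n_0$, cut every block into runs of $2\ell$ observations, the last possibly shorter. Split each run $I$ into its first $\ell$ observations $I^-$ and the remainder $I^+$. At most $N/\ell$ runs have $I^+\neq\emptyset$.

Every pair counted in Step 5 is separated by exactly one such split. The sum in that step is thus the sum, over levels $\ell$ and runs $I$, of
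$$M'_I=\sum_{i\in I^-,\,j\in I^+}B(s_i-s_j)\varepsilon_i\varepsilon_j .$$

Apply Lemma 4 at each level, now with $\mathcal G$ generated by $X$ and all sites. On the one hand, $\|M'_I\|_2^2\le\ell^2v\lambda$. On the other hand, condition further on the errors outside $I$. Then $\Pi_I$ is determined by a $2pb$-bit protocol between the holders of $\varepsilon_{I^-}$ and $\varepsilon_{I^+}$. Lemma 3 and (A.3) give
$$\|E(M'_I\mid\mathcal G,\Pi_I)\|_2^2\le Cpb(\ell^2\lambda^2+v^2\log^2N).$$

Level $\ell$ therefore contributes at most $C\|F\|_2$ times
$$(Npb\,\ell)^{1/2}\lambda+N^{1/2}\min\{\ell v\lambda,\ pb\,v^2\log^2N/\ell\}^{1/2}.$$
Both terms have geometric sums over dyadic $\ell$. The total is at most $C\|F\|_2$ times
$$(Npb\,n_0)^{1/2}\lambda+\{N(pb)^{1/2}v^{3/2}\lambda^{1/2}\log N\}^{1/2}.$$
Inserting (A.2) completes the proof. ∎

### Proof of Lemma 2

*Moment formulas.* Let $\tilde X(x)=\int\varphi_xX$. This is a stationary field whose covariance $\tilde K$ has spectral density $h^d|\hat\varphi(h\omega)|^2f(\omega)$. Since $4q\ge\gamma+2$,
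$$\tilde K(0)=\kappa h^\gamma\{c_\varphi+O(h^2)\}.$$

Suppose the pilot is independent of the sample $Z$ given $X$. Since $\int\varphi=0$,
$$E(U_\mu\mid X,\hat Y)=\bar U:=(c_\varphi h^\gamma)^{-1}\int\tilde X^2\,d\mu .$$
Write $\langle g\rangle=\iint g(x-x')\mu(dx)\mu(dx')$ and $\rho(x-x')=\int\varphi_x\varphi_{x'}$. Gaussianity gives
$$E(\bar U-\kappa)^2=2(c_\varphi h^\gamma)^{-2}\langle\tilde K^2\rangle+O(h^4).\tag{A.5}$$

Put $\sigma^2(s)=\tau^2+\{\beta+X(s)-\hat Y(s)\}^2$ and $\bar\sigma^4=\sup_sE\sigma^4(s)$. We claim that
$$E\operatorname{var}(U_\mu\mid X,\hat Y)\le\frac1{c_\varphi^2h^{2\gamma}}\Big\{\frac{2\bar\sigma^4\langle\rho^2\rangle}{L(L-1)}+\frac{7\bar\sigma^2\langle\rho\tilde K\rangle}L\Big\}.\tag{A.6}$$
Indeed, a $U$-statistic of order two has variance at most $2\zeta_2/\{L(L-1)\}+4\zeta_1/L$. Here $\zeta_2$ and $\zeta_1$ are the second moments of the kernel and of its first projection. For our unnormalized kernel, $E\zeta_2\le\bar\sigma^4\langle\rho^2\rangle$. Also $\zeta_1=\int\sigma^2\psi^2$, where $\psi(s)=\int\varphi_x(s)\tilde X(x)\mu(dx)$ is centered Gaussian. Hence $E\zeta_1\le\sqrt3\,\bar\sigma^2E\int\psi^2=\sqrt3\,\bar\sigma^2\langle\rho\tilde K\rangle$, which proves (A.6).

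*The grid version.* Here $\bar\sigma\le C$. If $\mu$ is uniform on $j$ cells, disjointness of the supports gives $\langle\rho^2\rangle\le C/j$ and $\langle\rho\tilde K\rangle\le Ch^\gamma/j$.

Next, let $g=\sum_xu_x\varphi_x$, and define $g_0$ in the same way from $\varphi_0$. Then $\hat g=|h\omega|^{2q}\hat g_0$, so
$$f|\hat g|^2\le\kappa h^\gamma(|\hat g|^2+|\hat g_0|^2).$$
The covariance matrix of the $k$ coefficients $\tilde X(x)$ therefore has norm at most $Ch^\gamma$. For $\mu$ uniform on all cells, (A.5) is at most $C(1/k+h^4)\le C/k$.

For Algorithm 1, (A.6) adds at most
$$\frac C{kT}\Big(\frac{n_1^2}{m^2}+\frac{n_1}m\Big)\le\frac Ck ,$$
and $k\asymp n_1^a$.

The output of Algorithm 2 is an average of one $U$-statistic per epoch, weighted by group size. These statistics are independent given $X$, and the conditional mean of the average is $\bar U$ for the full grid. Also $R\le1+n_2^a/(pr)\le2N/n_2$, so $L\ge\lfloor n_2/2\rfloor$. Thus (A.6) adds at most
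$$\frac Ck\Big(\frac{n_2^2}{L^2}+\frac{n_2}L\Big)\le\frac Ck ,$$
and $k\asymp n_2^a$.

*Finite precision.* With probability $1-O(N^{-3})$, all values read are at most $N$ in absolute value. On this event, the stored numbers, the number of updates, and the sensitivity of the output to each update are bounded by fixed powers of $N$. Rounding to $C\log N$ bits then changes the output by at most $1/N$. Since the output is projected onto a bounded interval, the risk increases by $O(1/N)$. ∎

### Proof of Theorem 1

The upper bound follows from Lemma 2 with $r\asymp b/\log N$. If $m=1$, part (ii) alone suffices, because $\sqrt N\le N^{1/(1+a)}$. Bounded $N$ is absorbed in $C$.

For the lower bound, take the line of Lemma 1 through an interior point $\theta_0$. Put $\delta=Mn_0^{-a/2}$, and give $\kappa$ the prior density $\delta^{-1}\cos^2\{\pi(\kappa-\kappa_0)/(2\delta)\}$ on $|\kappa-\kappa_0|\le\delta$. This segment lies in $\Theta$ if $M$ is small enough, and for any fixed $M$ if $n_0$ is large.

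The van Trees inequality (Gill and Levit 1995) states that the Bayes risk is at least the reciprocal of the mean Fisher information plus the prior information. The latter is $\pi^2/\delta^2$. Applying the inequality for each value of the seed gives
$$n_0^a\times\text{Bayes risk}\ \ge\ (n_0^{-a}\sup\mathcal I+\pi^2/M^2)^{-1}.\tag{A.7}$$

If $n_*(b)<N$, choose $n_0=n_*(b)$. Then $m^2T\le n_0^2$ and $Nb/n_0\le n_0^a$, so Lemma 1 gives $\mathcal I\le Cn_0^a$. If $n_*(b)=N$, regard all the data as one subsample and take $n_0=N$. The same bound follows with $\Delta=0$. In both cases (A.7) proves the claim. ∎

### Proof of Theorem 2

*Lower bound.* Take $n_0=m\sqrt T$. Condition (3) gives $\Delta=o(n_0^a)$. By Lemma 1 and (A.7) with $M\to\infty$, the lower limit is at least $\kappa_0^2/Q$ for every $\epsilon$, with $Q$ evaluated at $\theta_0$.

Put $u=\kappa_0^2\tau_0^{-4}|\omega|^{-2\gamma}$. The integrand $w^2+(1-w)^2u$ is minimized at $w=u/(1+u)$, where it equals $u/(1+u)$. Modify this minimizer smoothly so that it equals one near zero and vanishes near infinity. Dominated convergence then shows that $\inf_wQ=\kappa_0^2J(\theta_0)$.

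*Upper bound.* Divide $A$ into $G^d$ equal cubes, with $G$ fixed. On each cube, let $\hat Y$ be the mean of the values of $Z_1$ in that cube, or zero if there are none.

Condition on the sites, and suppose the cube containing $s$ has $j\ge1$ of these observations. Then $\beta+X(s)-\hat Y(s)$ is centered normal with variance at most
$$\sup_{|u|\le\sqrt d/G}E\{X(u)-X(0)\}^2+\tau^2/j .$$
Condition (3) forces $m\to\infty$. Hence, for any $\eta>0$ and large $G$, eventually $\bar\sigma^4\le\tau^4+\eta$ uniformly on $\Theta$.

Let $h^\gamma=1/(m\sqrt T)$. Let $\mu$ be uniform on the set of $x$ for which the support of $\varphi_x$ lies inside a single cube. The volume of this set tends to one. Run Algorithm 1 on $Z_2,\ldots,Z_T$. This stores $G^d+1$ numbers, which (3) permits, and rounding is handled as in Lemma 2.

With $g=|\hat\varphi|^2$, Parseval's identity gives
$$\langle\rho^2\rangle\le\frac{\{1+o(1)\}h^d}{(2\pi)^d}\int g^2,\qquad\langle\tilde K^2\rangle\le\frac{\{1+o(1)\}\kappa^2h^{d+2\gamma}}{(2\pi)^d}\int g^2|\omega|^{-2\gamma}.$$
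It follows that $\langle\rho\tilde K\rangle=O(h^{d+\gamma})$. After averaging over subsamples, the second term of (A.6) contributes $O(h^dT^{-1/2})$. The squared bias is $O(h^4)=o(h^d)$. Uniformly in $\theta$, therefore,
$$h^{-d}E(\hat\kappa-\kappa)^2\le2(2\pi)^d\,\frac{\int g^2(\kappa^2|\omega|^{-2\gamma}+\tau^4+\eta)}{\big(\int g|\omega|^{-\gamma}\big)^2}+o(1).$$

At $\theta=\theta_0$ and $\eta=0$, the main term equals $1/J(\theta_0)$ for
$$g_*=\frac{|\omega|^\gamma}{\kappa_0^2+\tau_0^4|\omega|^{2\gamma}}.$$
This value can be approached by admissible filters. First cut $g_*^{1/2}$ off smoothly and radially to a large annulus. After division by $|\omega|^{2q}$, it is the Fourier transform of a real Schwartz function. Approximate that function by $\varphi_0\in C_c^\infty$ in the Schwartz topology. The integrals above converge because $4q\ge\gamma$. Letting $\epsilon$, $\eta$ and the approximation error tend to zero proves the theorem. ∎

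### Proof of Theorem 3

Part (i) follows from Lemma 2.

For (ii), the condition $\nu\ge d/4$ means $a\le2/3$. Lemma 1 then gives $\Delta\le CNpb\log N/n_0$. Repeat the proof of Theorem 1 with $pb\log N$ in place of $b$.

For (iii), take $n_0=\eta N$ with $0<\eta<1$ fixed. Eventually $n_0\ge m$, and $m^2T/n_0^2\to0$. Also,
$$\Delta=o(N^a)+o(N^{2a-1}\log N)=o(N^a).$$
Thus eventually $\mathcal I\le C(\eta N)^a$, with $C$ independent of $\eta$. By (A.7), $\liminf N^a\mathcal R_p(\Theta)\ge c\eta^{-a}$. Now let $\eta\downarrow0$. ∎

### Proof of Theorem 4

The argument for (i) follows the entropy method for streaming switching lemmas (Jaeger and Tessaro 2019). Condition on $X$ and the seed, so that the observations $O_1,\ldots,O_n$ are independent. Let $Q_t$ and $P_t$ be the laws of $W_t$ under resampling and under disjoint sampling.

The marginal law of $Z_t$ is the same in both schemes. Data processing and the chain rule give
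$$\mathrm{KL}(Q_t\|P_t)\le\mathrm{KL}(Q_{t-1}\|P_{t-1})+I(W_{t-1};Z_t),$$
where the mutual information is computed under resampling.

For a fixed set $S$ of labels, independence implies
$$I(W_{t-1};O_S)\le\sum_{i\in S}I(W_{t-1};O_i\mid O_1,\ldots,O_{i-1}).$$
The labels of $Z_t$ are independent of the data and of $W_{t-1}$, and each label is chosen with probability $m/n$. Hence
$$I(W_{t-1};Z_t)\le\frac mn\,I(W_{t-1};O_1,\ldots,O_n)\le\frac{mb}n.$$
Sum over $t$, apply Pinsker's inequality, and average over $X$ and the seed. This proves (i).

For (ii), project the estimator onto the support of the prior used in (A.7). This cannot increase the Bayes risk, and it bounds the normalized loss by $4M^2$. By (i), changing the sampling scheme alters the left side of (A.7) by at most $4M^2(Nb/n)^{1/2}$. The truncated upper bounds follow directly from (i).

For (iii), use the grid version with $n_1=\min(n,m\sqrt T)$ and $1/h=\lfloor n_1^{1/\gamma}\rfloor$. Given the dataset, the statistics $U_\mu(Z_t)$ are independent, and their common mean is the $U$-statistic of all $n$ observations. The conditional variance given $X$ is thus at most that of this full statistic plus $T^{-1}\operatorname{var}\{U_\mu(Z_1)\mid X\}$. By (A.6) with $L=n$ and $L=m$, both terms have expectation at most $C/k$. Adding (A.5) completes the proof. ∎
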